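# Few-Shot Meta Learning of Random Ferromagnetic Ising Models at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether related tasks can make the sample complexity of a novel Ising model on $p$ nodes independent of $p$. We prove that they can, at every temperature, for ferromagnetic models with random external fields whose edges lie in a common unknown graph of bounded degree. Given $O(1)$ auxiliary tasks with $O(\log p)$ samples each, $O(1)$ samples of the novel task determine its joint distribution to any fixed Wasserstein error per node. New samples can then be generated in $O(p)$ time. We assume no incoherence, correlation decay or mixing. The proof rests on two properties that we establish for the random field Ising model on every bounded-degree graph: revealing $o(p)$ bits about a sample barely changes its law, and Glauber dynamics started from one sample equilibrates, in this distance, in $O(1)$ sweeps. Without the auxiliary tasks, or without the random fields, $\Omega(\log p)$ samples are necessary. We also show that $O(\log p)$ samples suffice for every totally positive binary distribution of bounded susceptibility.

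## 1 Introduction

The Ising model is the basic Markov random field for binary data. When degrees and weights are bounded, its parameters can be estimated from $O(\log p)$ samples by one logistic regression per node. Ravikumar et al. [24] proved this under an incoherence condition, which later work removed [17, 29].

Meta learning aims to do better by using related tasks. Following work on precision matrices [32], Xie and Honorio [30] considered Ising models with *random* parameters supported in a common graph, the *support union*. They estimate this graph from auxiliary tasks, restrict the novel task to it, and state a sample complexity for the novel task that does not depend on $p$. Kim and Park [16] study a related transfer problem. A bound independent of $p$ is the natural meaning of few-shot learning. For graph recovery, however, it can hold only one node at a time: recovering the whole novel graph takes $\Omega(\log p)$ samples even when the support union is known (Theorem 4.7(c)). This leaves open whether a bounded number of samples can determine the novel model *as a whole*.

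In total variation the answer is no, since the sample complexity is linear in $p$ [7]. In Wasserstein distance per node, polylogarithmic bounds are known under a transport inequality or decay of correlations [26, 23]. These hypotheses can fail at low temperature. There, a small change in every parameter can move the model to another phase, so accurate parameters do not give an accurate distribution. Computation is a second obstacle, since learning to sample from general Ising models has a computational phase transition [25]. Koehler et al. [18] start Glauber dynamics from the data, but require a higher-order spectral gap.

We prove that few-shot learning is possible **at every temperature and on every bounded-degree graph** when the tasks are ferromagnetic and their external fields are random. The randomness may be weak. Independent fields $\pm\sigma$, for any fixed $\sigma>0$, are enough. Our estimator uses the auxiliary tasks to find the graph, a few novel samples to fit the parameters, and *one* novel sample to select the phase. To our knowledge, no bound sublinear in $p$ was known for these models at all temperatures.

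The closest results about the model itself show that the random field Ising model has no replica symmetry breaking [19, 5]. They say that most pairwise covariances are small. We control all Lipschitz statistics after a linear number of bits has been revealed. Fast relaxation of the dynamics was known on lattices under spatial mixing [8]. Our dynamical result needs neither hypothesis, although it concerns a weaker distance and a typical starting point. Borrowed techniques are credited where they are used.

## 2 Preliminaries

### 2.1 Ising Model and Distribution Learning

Let $V=\{1,\dots,p\}$. The Ising model with parameter $\theta=(J,h)$ is

$$\mu_\theta(x)\propto\exp\Big(\sum_{u<v}J_{uv}x_ux_v+\sum_vh_vx_v\Big),\qquad x\in\{-1,1\}^V.$$

It is *ferromagnetic* if $J\ge0$. We write $\mu(f)$ for the mean of $f$ under $\mu$, and $M(x)=\sum_vx_v$. The *susceptibility* of $\mu$ is $\chi(\mu)=\mathrm{Var}_\mu(M)/p$.

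With $d_H$ the Hamming distance, our loss is

$$W(\mu,\nu)=\frac1p\min_{X\sim\mu,\ X'\sim\nu}\mathbb E\,d_H(X,X').$$

It is jointly convex. By duality, it equals the maximum of $\mu(f)-\nu(f)$ over all $f$ that change by at most $1/p$ when one spin is flipped. Memorizing the data does not make it small. In the models of Section 3 every configuration has probability $e^{-\Omega(p)}$, so any law on $e^{o(p)}$ points is at distance $\Omega(1)$.

A distribution is *totally positive* if $\mu(x\vee x')\mu(x\wedge x')\ge\mu(x)\mu(x')$ for all $x,x'$. Ferromagnetic models are totally positive. The property is preserved by conditioning on coordinates, by taking marginals, and by the tilts

$$\mu^y(x)\propto e^{\langle y,x\rangle}\mu(x).$$

It implies the FKG inequality: increasing functions are nonnegatively correlated. With full support, it also implies that conditional means of increasing functions are increasing in the conditioned values [11, 15].

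One step of *Glauber dynamics* $G_\theta$ resamples a uniformly chosen spin from its conditional law under $\mu_\theta$. A *sweep* is $p$ steps.

### 2.2 Neighborhood-based Logistic Regression

Fix bounds $d,\beta,b$. For a node $v$ and a set $A\subseteq V\setminus\{v\}$, *logistic regression of $v$ on $A$* minimizes the sample mean of

$$\log\Big(1+\exp\big(-2x_v(w_0+\textstyle\sum_{u\in A}w_ux_u)\big)\Big)$$

subject to $|w_0|\le b$, $0\le w_u\le\beta$ and $\sum_{u\in A}w_u\le d\beta$. This is a convex program. We set $w_u=0$ for nodes $u\notin A$.

## 3 Generative Model and Estimation Method

### 3.1 Generative Model for Meta Learning on Ising Models

We use the random-parameter setting of [30], with two changes. Couplings are nonnegative, and external fields are present.

**Definition 3.1.** Let $S$ be an unknown graph on $V$ with maximum degree at most $d<p$. Let $P$ be an unknown distribution on parameters satisfying

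$$0\le J_{uv}\le\beta,\qquad J_{uv}=0\ \text{ for }uv\notin S,\qquad |h_v|\le b.$$

The auxiliary parameters $\theta^{(1)},\dots,\theta^{(K)}$ and the novel parameter $\theta$ are independent draws from $P$. We observe $n_0$ independent samples from each auxiliary model, and $n$ independent samples $X^{(1)},\dots,X^{(n)}$ from $\mu_\theta$.

The constant $\beta$ is arbitrary. Throughout, we assume that

$$N:=\min\{n,\ K,\ n_0/\log p\}\ge2.$$

### 3.2 Estimation Method

**Estimating the support union.** In each auxiliary task, regress each node $v$ on all other nodes. Average the coefficients over the tasks. Let $\hat S_v$ consist of the $d$ nodes with the largest averages.

**Estimating the novel parameters.** In the novel task, regress each $v$ on $\hat S_v$. Let $\hat h_v$ be the intercept, and let $\hat J_{uv}$ be the smaller of the two estimates of $J_{uv}$. This defines $\hat\theta$.

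**Selecting the phase.** We give two estimators. The first adds a weak field pointing towards one sample:

$$\hat\mu=\mu_{\hat\theta}^{\,Y},\qquad Y=sX^{(1)}+\sqrt s\,\xi,\qquad s=N^{-1/6},\tag{1}$$

where $\xi$ is an independent standard Gaussian vector. Thus $\hat\mu$ is itself a ferromagnetic Ising model. The second runs $T$ sweeps from that sample:

$$\hat\mu_T=G_{\hat\theta}^{\,Tp}(X^{(1)},\cdot).\tag{2}$$

## 4 Theoretical Results

### 4.1 Assumptions

We need only one of the following two assumptions, for some $\sigma>0$.

**Assumption 4.1 (Independent fields).** Given $J$, the fields $h_v$ are independent and each has variance at least $\sigma^2$.

**Assumption 4.2 (Random intercept).** We have $h=h^0+a\mathbf 1$, where the scalar $a$ has conditional density at most $1/\sigma$ given $(J,h^0)$.

*Remark.* The means of the fields and the law of $J$ are arbitrary. Assumption 4.1 is the harder case. It allows every task to lie at a phase transition, and the mean susceptibility may diverge with $p$.

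Unless stated otherwise, $C$ denotes constants depending only on $d,\beta,b,\sigma$, and expectations include the draw of the tasks. For $0<\eta<1$, put

$$r(\eta)=\begin{cases}(\log(1/\eta))^{-1/10}&\text{under Assumption 4.1},\\ \eta^{1/4}&\text{under Assumption 4.2}.\end{cases}$$

### 4.2 Main Theorems

#### 4.2.1 Stability under Side Information

**Theorem 4.3.** Suppose Assumption 4.1 or 4.2 holds. Let $\theta\sim P$ and $X\sim\mu_\theta$. For every random variable $Z$ with mutual information $I(X;Z\mid\theta)\le\eta p$,

$$\mathbb E\,W\big(\mathrm{Law}(X\mid\theta,Z),\ \mu_\theta\big)\le C\,r(\eta).$$

*Sketch of proof.* Total positivity reduces the claim to showing that a weak Gaussian observation of $X$ barely changes the means of the spins. The change at $v$ is controlled by the cluster of $v$ on which two independent samples disagree. A connected block of nodes rarely meets three large clusters. So if many nodes were in large clusters, block averages would fluctuate. Independent fields rule this out. The full proof is in Appendices A and B.

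#### 4.2.2 Few-Shot Learning of the Novel Task

**Theorem 4.4.** Under Assumption 4.1 or 4.2, the estimator (1) satisfies

$$\mathbb E\,W(\hat\mu,\mu_\theta)\le C\,r(N^{-1/6}).$$

In particular, for every $\varepsilon>0$, error $\varepsilon$ is attained with $n$ and $K$ independent of $p$, and $n_0=O(\log p)$.

*Sketch of proof.* The tilt $\mu_\theta^Y$ is the posterior law of $X^{(1)}$, so it is close to $\mu_\theta$ by Theorem 4.3. It also satisfies a transport inequality on average, which $\mu_\theta$ need not. This makes it stable under errors in $\theta$. See Appendix C.

**Theorem 4.5.** Suppose Assumption 4.1 or 4.2 holds. For every $\varepsilon>0$ there are $T$ and $N_0$, depending only on $\varepsilon,d,\beta,b,\sigma$, with the following properties.

(a) If $X\sim\mu_\theta$, then $\mathbb E\,W\big(G_\theta^{Tp}(X,\cdot),\mu_\theta\big)\le\varepsilon$.

(b) If $N\ge N_0$, then $\mathbb E\,W(\hat\mu_T,\mu_\theta)\le2\varepsilon$.

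Given the sets $\hat S_v$, fitting $\hat\mu_T$ takes $p$ convex programs of constant size. Each new sample takes $O(p)$ operations.

*Sketch of proof.* In every bounded-degree ferromagnet with bounded parameters, stationary Glauber dynamics forgets all but $\eta p$ nats about its start in a bounded number of sweeps. We then apply Theorem 4.3. See Appendix D.

#### 4.2.3 Learning without Auxiliary Tasks

The next theorem assumes no graph and no parametric form.

**Theorem 4.6.** For all $\varepsilon>0$ and $\chi\ge1$, there is an estimator that uses $C(\varepsilon,\chi)\log p$ samples and has expected $W$-error at most $\varepsilon$ for every totally positive $\mu$ with $\chi(\mu)\le\chi$.

*Remark.* Totally positive binary distributions [20] have exponentially many free parameters. They include ferromagnets with arbitrary degrees, couplings and hidden variables. A random intercept gives $\mathbb E\chi\le2/\sigma$ (Lemma A.3). By Markov's inequality, *every* totally positive distribution perturbed by a random intercept is therefore learnable from $O(\log p)$ samples.

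*Sketch of proof.* Friedgut's junta theorem gives a net of size $e^{O(p\log p)}$. Stability under side information lets us select from it with $O(\log p)$ samples. See Appendix E.

#### 4.2.4 Lower Bounds

**Theorem 4.7.** Let $d=4$ and $b=1$. There are absolute constants $\beta,c>0$ such that the following hold for large $p$ and $n\le c\log p$. In (a) and (c), the fields have any law on $[-1,1]^V$ and are independent of $J$.

(a) Without auxiliary tasks, every estimator has expected $W$-error at least $c$ for some perfect matching $S$ with $J=\beta$ on $S$.

(b) For some $P$ with $h=0$, every estimator has expected $W$-error at least $c$, even if it knows $P$.

(c) For some law of $J$, every estimator recovers the novel graph exactly with probability at most $1/2$, even if it knows $P$.

So neither the auxiliary tasks nor the random fields can be dropped from Theorem 4.4. The models in (a) have $\chi\le2$, so Theorem 4.6 is optimal in $p$. The proof is in Appendix F.

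**Concluding Remarks.** Our bounds are independent of $p$, but their dependence on the accuracy is poor. Theorem 4.4 needs $N=\exp(C\varepsilon^{-10})$ under Assumption 4.1 and $N=C\varepsilon^{-24}$ under Assumption 4.2. The constants in Theorem 4.5 are much larger. We do not treat couplings of both signs, where transport disorder chaos [9] gives reason to doubt an extension. For ferromagnets with nonrandom fields on a known graph, we leave a gap between Theorem 4.7(b) and the $O(p)$ bound of [7].

## Appendix A. Transport Inequalities for Totally Positive Distributions

Fix a totally positive $\mu$. Let $X\sim\mu$ and $Y=Y_t=tX+\sqrt t\,\xi$, with $\xi$ an independent standard Gaussian vector. Then $\mathrm{Law}(X\mid Y)=\mu^Y$. This is stochastic localization [10]. Put

$$\Psi(y)=\log\mu(e^{\langle y,\cdot\rangle}),\qquad m(y)=\nabla\Psi(y),\qquad \Gamma(t)=\tfrac1p\,\mathbb E\|m(Y_t)-m(0)\|_2^2.$$

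Here $m(y)$ is the mean of $\mu^y$, and $\Gamma\le1$. The density of $Y$ is

$$q(y)\propto\exp\big(\Psi(y)-\|y\|_2^2/2t\big).\tag{3}$$

The first lemma decomposes $\mu$ into concentrated pieces, in the spirit of [2]. The comparison of a Lipschitz function with $M$ goes back to [22].

**Lemma A.1.** For every random probability measure $\rho$ on $\{-1,1\}^V$, with arbitrary dependence on $Y$,

$$\mathbb E\,W(\rho,\mu^Y)\le2\sqrt{\frac{\mathbb E\,\mathrm{KL}(\rho\|\mu^Y)}{tp}}.$$

*Proof.* Fix $y$ and $a>0$. Write $\nu=\mu^y$, $\nu^\pm=\mu^{y\pm a\mathbf 1}$ and $\kappa(y)=\nu^+(M)-\nu^-(M)$. Let $f$ change by at most $2$ under each flip, so that $M+f$ and $M-f$ are increasing.

For $0\le u\le a$, let $\nu_u\propto e^{uf}\nu$. Its density is decreasing with respect to $\nu^+$ and increasing with respect to $\nu^-$. By FKG for $\nu^\pm$, every increasing $g$ satisfies $\nu^-(g)\le\nu_u(g)\le\nu^+(g)$. This includes $\nu_0=\nu$. Hence

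$$\nu_u(f)-\nu(f)=\tfrac12(\nu_u-\nu)(M+f)+\tfrac12(\nu-\nu_u)(M-f)\le\kappa(y).$$

It follows that $\log\nu(e^{af})=\int_0^a\nu_u(f)\,du\le a\nu(f)+a\kappa(y)$. The entropy inequality $a\rho(f)\le\mathrm{KL}(\rho\|\nu)+\log\nu(e^{af})$ and duality give

$$2p\,W(\rho,\mu^y)\le\mathrm{KL}(\rho\|\mu^y)/a+\kappa(y).\tag{4}$$

Now set $\psi(a)=\mathbb E[\Psi(Y+a\mathbf 1)+\Psi(Y-a\mathbf 1)-2\Psi(Y)]$. This function is convex and nonnegative, and $\psi'(a)=\mathbb E\kappa(Y)$. Nonnegativity of relative entropy gives $\mathbb E\log q(Y\pm a\mathbf 1)\le\mathbb E\log q(Y)$. By (3), therefore, $\psi(a)\le a^2p/t$. Thus

$$\mathbb E\kappa(Y)\le\psi(2a)/a\le4ap/t.$$

Take expectations in (4) and optimize over $a$. ∎

**Lemma A.2.** For every $Z$ jointly distributed with $X$, and every $t>0$,

$$\mathbb E\,W\big(\mathrm{Law}(X\mid Z),\mu\big)\le6\sqrt{\Gamma(t)+\frac{I(X;Z)}{tp}}.$$

*Proof.* Write $\Gamma=\Gamma(t)$ and $\iota=I(X;Z)/(tp)$. Take $\xi$ independent of $(X,Z)$, so that $I(Y;Z)+I(X;Z\mid Y)=I(X;Z)$. Lemma A.1 gives

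$$\mathbb E\,W\big(\mathrm{Law}(X\mid Y,Z),\mu^Y\big)\le2\sqrt\iota.\tag{5}$$

Let $\gamma=\mathcal N(tm(0),tI)$, and let $W_2$ be the Euclidean quadratic Wasserstein distance. The inequalities of Gross [14] and Talagrand [28] state that

$$\mathrm{KL}(\pi\|\gamma)\le\tfrac t2\,\mathbb E_\pi\|\nabla\log(d\pi/d\gamma)\|_2^2,\qquad W_2^2(\pi,\gamma)\le2t\,\mathrm{KL}(\pi\|\gamma).$$

By (3), $\nabla\log(q/\gamma)=m(y)-m(0)$. So $\mathrm{KL}(q\|\gamma)\le tp\Gamma/2$. If $q_Z$ is the law of $Y$ given $Z$, then

$$\mathbb E\,\mathrm{KL}(q_Z\|\gamma)=I(Y;Z)+\mathrm{KL}(q\|\gamma)\le tp(\iota+\Gamma/2).$$

The triangle inequality through $\gamma$ yields $\mathbb EW_2^2(q_Z,q)\le4t^2p(\iota+\Gamma)$. We can therefore construct $Y'\sim q$, independent of $Z$, with $\mathbb E\|Y-Y'\|_2^2\le4t^2p(\iota+\Gamma)$.

Both $Y$ and $Y'$ have law $q$, so $\mathbb E\|m(Y)-m(Y')\|_2^2\le4p\Gamma$. Bound relative entropy by its symmetrization and apply Cauchy–Schwarz:

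$$\mathbb E\,\mathrm{KL}(\mu^{Y'}\|\mu^Y)\le\mathbb E\langle Y-Y',m(Y)-m(Y')\rangle\le4tp(\iota+\Gamma).$$

Lemma A.1 now gives $\mathbb EW(\mu^{Y'},\mu^Y)\le4\sqrt{\iota+\Gamma}$.

Given $Z$, the measure $\mathrm{Law}(X\mid Y,Z)$ averages to $\mathrm{Law}(X\mid Z)$, and $\mu^{Y'}$ averages to $\mu$. The lemma follows from (5), the triangle inequality and convexity of $W$. ∎

**Lemma A.3.** We have $\Gamma(t)\le t\chi(\mu)$. If a random scalar $a$ has density at most $1/\sigma$, then $\mathbb E\chi(\mu^{a\mathbf 1})\le2/\sigma$.

*Proof.* The standard localization identity [10] is $p\,\Gamma'(t)=\mathbb E\|\mathrm{Cov}(X\mid Y_t)\|_F^2$. By FKG, the entries of this matrix lie in $[0,1]$. The sum of their squares is thus at most their sum, which is $\mathrm{Var}(M\mid Y_t)$. Its mean is at most $p\chi(\mu)$.

For the second claim, note that $p\chi(\mu^{a\mathbf 1})=\partial_a\mu^{a\mathbf 1}(M)$. This is nonnegative, and its integral over $a\in\mathbb R$ is at most $2p$. ∎

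## Appendix B. Proof of Theorem 4.3

### B.1 Disagreement Clusters

We use the representation of [6], which holds for every ferromagnet. Let $X,X'$ be independent samples. Put $z=(X+X')/2$ and $U=\{v:z_v=0\}$. Given the samples, open each edge $uv$ with $u,v\in U$ and $X_u=X_v$ independently, with probability $1-e^{-4J_{uv}}$.

Let $\omega$ be the set of open edges. The components of $(U,\omega)$ are the *clusters*, and $c(U,\omega)$ is their number. Write $\mathcal C(v)$ for the cluster of $v$, with $\mathcal C(v)=\emptyset$ if $v\notin U$.

Given $z$, the vector $X_U$ is an Ising model with couplings $2J$ and no field. Expand

$$e^{2J_{uv}x_ux_v}=e^{-2J_{uv}}\big(1+(e^{4J_{uv}}-1)1\{x_u=x_v\}\big).$$

This shows that, given $(z,\omega)$, the values of $X$ on the clusters are independent fair signs. It also shows that

$$\Pr(z,\omega)\propto2^{c(U,\omega)}\exp\Big(2\sum_vh_vz_v+2\sum_{u<v}J_{uv}\big(z_uz_v-1\{u,v\in U\}\big)\Big)\prod_{e\in\omega}(e^{4J_e}-1).\tag{6}$$

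Let $X^*$ be $X$ with $\mathcal C(v)$ flipped. Flipping this cluster in both samples preserves their joint law with $\omega$. So, for any function $\phi$,

$$\mathrm{Cov}(X_v,\phi(X))=\mathbb E[(X_v-X_v')\phi(X)]=\tfrac12\mathbb E[(X_v-X'_v)(\phi(X)-\phi(X^*))].$$

In particular,

$$\mathrm{Cov}(X_u,X_v)=2\Pr(u\in\mathcal C(v)),\qquad \mathrm{Cov}(X_v,\phi(X))\le\mathbb E|\phi(X)-\phi(X^*)|.\tag{7}$$

Take $\phi(x)=\mathbb E\,m_v(tx+\sqrt t\,\xi)$. Then $\mathrm{Cov}(X_v,\phi(X))=\mathrm{Var}(m_v(Y_t))$. By Pinsker's inequality, the Gaussians $\mathcal N(tX,tI)$ and $\mathcal N(tX^*,tI)$ are within total variation distance $\sqrt{t|\mathcal C(v)|}$. Hence

$$\Gamma(t)\le\frac2p\sum_v\mathbb E\min\big\{1,\sqrt{t|\mathcal C(v)|}\big\}.\tag{8}$$

### B.2 Large Clusters Are Rare under Independent Fields

In this subsection Assumption 4.1 holds and $J$ is fixed. Write $\bar x_B=|B|^{-1}\sum_{u\in B}x_u$. The next lemma is a form of the fluctuation argument in [1, 5].

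**Lemma B.1.** For every fixed nonempty $B\subseteq V$,

$$\mathbb E_h\mathrm{Var}_{\mu_\theta}(\bar x_B)\le\frac{e^{4b}}{\sigma\sqrt{|B|}}.$$

*Proof.* Let $g(h)=\mu_\theta(\bar x_B)$. Conditioning on $x_u$ shows that

$$\partial_ug=\mathrm{Cov}_{\mu_\theta}(\bar x_B,x_u)=\alpha\operatorname{sech}^2(h_u+\alpha'),$$

where $\alpha\ge0$ and $\alpha'$ do not depend on $h_u$. As $h_u$ ranges over $[-b,b]$, this derivative varies by a factor of at most $e^{4b}$. Fix the other fields, and let $h_u'$ be an independent copy of $h_u$. Then

$$\mathrm{Cov}(g,h_u)=\tfrac12\mathbb E[(g(h_u)-g(h_u'))(h_u-h'_u)]\ge e^{-4b}\,\mathrm{Var}(h_u)\,\mathbb E\,\partial_ug.$$

Let $\zeta_u$ be $h_u$ standardized to mean zero and variance one. Averaging over the other fields gives $\mathbb E[g\zeta_u]\ge\sigma e^{-4b}\mathbb E\,\partial_ug$.

Sum over $u\in B$. The left side is at most $\sqrt{|B|}$, because $|g|\le1$ and the $\zeta_u$ are independent. The right side is $\sigma e^{-4b}|B|\,\mathbb E_h\mathrm{Var}_{\mu_\theta}(\bar x_B)$. ∎

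**Proposition B.2.** For every integer $k\ge2$, with the probability taken also over $h$,

$$\frac1p\sum_v\Pr\big(|\mathcal C(v)|>k^{Ck}\big)\le Ck^{-1/4}.$$

*Proof.*

**Step 1: blocks.** Call an edge *strong* if $J_e\ge k^{-2}$. Every other edge is open with probability at most $4k^{-2}$. Suppose the component of $v$ in the graph of strong edges has fewer than $k$ nodes. Then $|\mathcal C(v)|\ge k$ requires an open edge leaving that component, which has probability at most $4d/k$.

Partition all remaining components into *blocks*, connected by strong edges, with sizes between $k$ and $L=(d+1)k$. To do so, repeatedly cut off a minimal subtree of size at least $k$ from a rooted spanning tree. Each such subtree has at most $dk$ nodes. Attach the final remainder to an adjacent block.

**Step 2: few blocks separate three large sets.** We adapt the count of Burton and Keane [4]. Fix an integer $\ell\ge1$. Call a block $B$ a *trifurcation* if:

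- $B\subseteq U$ and $B$ is connected by open edges inside $B$;
- deleting $B$ from its cluster leaves at least three components of size at least $\ell$.

We claim that every configuration has at most $4p/\ell$ trifurcations. Mark each node independently with probability $1/\ell$. With probability at least $(1-1/e)^3>1/4$, a given trifurcation has marks in three of its components.

Contract each trifurcation to a vertex, which is marked if it contains a mark. Take a spanning forest of the open graph and repeatedly delete unmarked leaves. Every trifurcation with marks in three components now has degree at least three. A forest has no more such vertices than leaves, and every leaf is marked. The expected number of marks is $p/\ell$, which proves the claim.

**Step 3: a block rarely meets three large clusters.** Call a cluster *large* if it has more than $L(d\ell+1)$ nodes. Let $E_B$ be the event that at least three large clusters meet $B$. Deleting $B$ splits each of them into at most $dL$ pieces. So each has a piece of size at least $\ell$, joined to $B$ by an open edge.

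Given a configuration in $E_B$, set $z=0$ on $B$ and open all strong edges inside $B$. Change nothing else. Now $B$ is a trifurcation. In (6):

- the exponent decreases by at most $(2b+4d\beta)L$;
- the number of clusters decreases by at most $L$;
- at most $dL$ edges are opened, and each contributes a factor of at least $k^{-2}$.

Each image has at most $3^L2^{dL}$ preimages. Therefore, for every $h$,

$$\Pr(E_B)\le k^{C_1k}\Pr(B\text{ is a trifurcation}),$$

with $C_1=C_1(d,\beta,b)$. Choose $\ell=\lceil4Lk^{C_1k+1}\rceil$. Step 2 gives

$$\sum_B\frac{|B|}p\Pr(E_B)\le\frac1k.\tag{9}$$

**Step 4: conclusion.** Let $F_B$ be the fraction of nodes of $B$ in large clusters. Outside $E_B$, these nodes lie in at most two clusters. So at least $F_B^2|B|^2/2$ ordered pairs of nodes of $B$, counting equal pairs, share a cluster. By (7),

$$\mathbb EF_B^2\le\Pr(E_B)+\mathbb E_h\mathrm{Var}_{\mu_\theta}(\bar x_B).$$

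The blocks do not depend on $h$. Cauchy–Schwarz, (9) and Lemma B.1 yield

$$\sum_B\frac{|B|}p\,\mathbb EF_B\le\Big(\frac1k+\frac{e^{4b}}{\sigma\sqrt k}\Big)^{1/2}.$$

Add $4d/k$ for the nodes outside the blocks, and note that $L(d\ell+1)\le k^{Ck}$. ∎

### B.3 Completing the Proof

Under Assumption 4.1, (8) and Proposition B.2 give

$$\mathbb E\Gamma(t)\le Ck^{-1/4}+2\sqrt{tk^{Ck}}.$$

For small $t$, take $k=\lceil(\log(1/t))^{4/5}\rceil$, so that $k^{Ck}\le t^{-1/2}$. Then $\mathbb E\Gamma(t)\le C(\log(1/t))^{-1/5}$. Since $\Gamma\le1$, this holds for all $0<t<1$ after enlarging $C$.

Under Assumption 4.2, Lemma A.3 gives $\mathbb E\Gamma(t)\le2t/\sigma$.

Apply Lemma A.2 given $\theta$, with $t=\sqrt\eta$. By Jensen's inequality, the expected distance is at most $6(\mathbb E\Gamma(\sqrt\eta)+\sqrt\eta)^{1/2}\le Cr(\eta)$. ∎

## Appendix C. Proof of Theorem 4.4

The regression analysis in the next lemma follows [17, 29].

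**Lemma C.1.** We have $\mathbb E\|\hat\theta-\theta\|_1\le CpN^{-1/4}$.

*Proof.* Consider a regression of $v$ on $A$ from $n'$ samples of a fixed task. Let $\mathcal L$ be the population loss and $w^*=(h_v,J_{v\cdot})$. Put $\tilde X=(1,X_{V\setminus v})$ and $c_0=\operatorname{sech}^2(b+d\beta)$.

We have $\nabla\mathcal L(w^*)=0$, and the second derivative of the loss in its linear predictor lies in $[c_0,1]$. For feasible $w=w^*+\Delta$, therefore,

$$\tfrac{c_0}2\,\mathbb E\langle\Delta,\tilde X\rangle^2\le\mathcal L(w)-\mathcal L(w^*)\le\tfrac12\|\Delta\|_1^2.$$

The feasible set lies in an $\ell_1$ ball of radius $b+d\beta$. By symmetrization and contraction, the expected excess loss over the best feasible point is at most $C\sqrt{\log(2|A|+2)/n'}$. The restriction of $w^*$ to $A$ and the intercept is feasible. So the error $\Delta$ of the fitted vector satisfies

$$\mathbb E\,\|\langle\Delta,\tilde X\rangle\|_{L^2(\mu_\theta)}\le C\Big[\Big(\frac{\log(2|A|+2)}{n'}\Big)^{1/4}+\sum_{u\notin A}J_{vu}\Big].\tag{10}$$

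Each spin has conditional variance at least $c_0$ given all the others. Hence

$$\max_{u\ne0}|\Delta_u|\le c_0^{-1/2}\|\langle\Delta,\tilde X\rangle\|_{L^2},\qquad |\Delta_0|\le\|\langle\Delta,\tilde X\rangle\|_{L^2}+\sum_{u\ne0}|\Delta_u|.\tag{11}$$

Let $e_v$ be the largest difference, over $u$, between the averaged auxiliary coefficient and $\mathbb E_PJ_{vu}$. Apply (10) and (11) with $A=V\setminus v$. Only $d$ of the couplings at $v$ can vary between tasks, so

$$\mathbb Ee_v\le C(\log p/n_0)^{1/4}+d\beta/\sqrt K\le CN^{-1/4}.$$

If $\hat S_v$ omits an $S$-neighbor $u$ of $v$, then it includes a non-neighbor. Comparing their averaged coefficients gives $\mathbb E_PJ_{vu}\le2e_v$. The novel task is independent of $\hat S_v$, so $\mathbb E\sum_{u\notin\hat S_v}J_{vu}\le2d\,\mathbb Ee_v$.

In the novel regression, $\Delta$ has at most $2d+1$ nonzero entries. Thus (10) and (11) give $\mathbb E\|\Delta\|_1\le CN^{-1/4}$. Sum over $v$. ∎

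To prove the theorem, let $Y$ and $s$ be as in (1). Comparison with $\mathcal N(0,sI)$ gives $I(X^{(1)};Y\mid\theta)\le sp/2$. By Theorem 4.3,

$$\mathbb EW(\mu_\theta^Y,\mu_\theta)\le Cr(s).$$

The log likelihood ratio of $\hat\mu$ to $\mu_\theta^Y$ is at most $2\|\hat\theta-\theta\|_1$ everywhere. Apply Lemma A.1 given $\theta$, followed by Jensen's inequality and Lemma C.1:

$$\mathbb EW(\hat\mu,\mu_\theta^Y)\le C\sqrt{N^{-1/4}/s}=Cs^{1/4}\le Cr(s).$$

The triangle inequality completes the proof. ∎

## Appendix D. Proof of Theorem 4.5

The link between relaxation and point-to-set correlations is known from [21]. We need a version for entropy.

**Lemma D.1.** For every $\eta\in(0,1)$ there is $\Lambda=\Lambda(\eta,d,\beta,b)\ge1$ with the following property. For every parameter $\theta$ allowed in Definition 3.1, $X\sim\mu_\theta$, and every finite-valued $Z$,

$$I(X;Z)\le3\eta p+\Lambda\sum_uI(X_u;Z\mid X_{V\setminus u}).$$

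*Proof.* Let $H_2$ be the binary entropy function. Choose an integer $R\ge2/\eta$ with $H_2(1/(\eta R))\le\eta$. Order the nodes uniformly at random. Let $A_v$ be the set of predecessors of $v$, and let $B_v$ be the ball of radius $R$ around $v$ in $S$. For every order, the chain rule gives

$$I(X;Z)=\sum_vI(X_v;Z\mid X_{A_v})\le\sum_vI(X_v;X_{B_v^c}\mid X_{A_v})+\sum_vI(X_{B_v};Z\mid X_{B_v^c}).\tag{12}$$

*The first sum.* If $p\le R$, each ball contains a whole component and the sum vanishes. Assume $p>R$.

Consider the node $v$ in position $j+1$, where $j\ge1$, and write $A=A_v$. The conditional law $\nu=\mathrm{Law}(X\mid X_A)$ is a ferromagnet on $V\setminus A$. Put $D=\mathbb E_\nu[X_v\mid X_{B_v^c}]-\mathbb E_\nu X_v$. Apply (7) under $\nu$, with $\phi=\operatorname{sign}D$:

$$\mathbb E_\nu|D|\le2\Pr\nolimits_\nu(\mathcal C(v)\not\subseteq B_v)\le\frac{2\,\mathbb E_\nu|\mathcal C(v)|}R=\frac{\mathrm{Cov}_\nu(X_v,M)}R.$$

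The average of this covariance over $v\notin A$ is $\mathrm{Var}_\nu(M)/(p-j)$. Since $A$ is a uniform set of size $j$, the variance formula for sampling without replacement gives

$$\mathbb E\,\mathrm{Var}_\nu(M)\le\mathbb E\Big(M-\frac pj\sum_{u\in A}X_u\Big)^2\le\frac{p^2(p-j)}{j(p-1)}.$$

Thus $\mathbb E|D|\le2p/(jR)$.

Now use $|H_2(x)-H_2(y)|\le H_2(|x-y|)$ and concavity. For $j\ge\eta p$, the expected term is at most $H_2(\mathbb E|D|/2)\le\eta$. The earlier terms contribute at most $(\eta p+1)\log2\le2\eta p$. So the first sum has mean at most $3\eta p$.

*The second sum.* Balls have size at most $(d+1)^R$. Given $X_{B_v^c}$, the density of $X_{B_v}$ with respect to the uniform law is bounded above and below by constants depending only on $R,d,\beta,b$.

Entropy tensorizes under the uniform law. We transfer this by the Holley–Stroock argument. The formula

$$\mathrm{Ent}(f)=\inf_{c>0}\mathbb E[f\log(f/c)-f+c]$$

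has a nonnegative integrand. The mean conditional entropy at a site $u$ has the same formula, with $c$ a function of the other spins. A bounded change of density therefore changes each of these quantities by a bounded factor. Apply this to the functions $f(x)=\Pr(Z=z\mid X=x)$ and sum over $z$:

$$I(X_{B_v};Z\mid X_{B_v^c})\le C(R,d,\beta,b)\sum_{u\in B_v}I(X_u;Z\mid X_{V\setminus u}).$$

Each node lies in at most $(d+1)^R$ balls. Averaging (12) over the order proves the lemma. ∎

*Proof of (a).* Fix $\theta$. Let $X(i)$ be Glauber dynamics with $X(0)\sim\mu_\theta$, and put $I_i=I(X(i);X(0))$. Resampling node $u$ reduces this information by $I(X_u(i);X(0)\mid X_{V\setminus u}(i))$. Forgetting which node was chosen cannot increase it. By Lemma D.1,

$$I_{i+1}-3\eta p\le\Big(1-\frac1{\Lambda p}\Big)(I_i-3\eta p).$$

Since $I_0\le p$, we have $I_{Tp}\le4\eta p$ for $T=\lceil\Lambda\log(1/\eta)\rceil$. Apply Theorem 4.3 to $X(Tp)$ and $Z=X(0)$, with $\eta$ small enough.

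*Proof of (b).* Run $G_\theta$ and $G_{\hat\theta}$ from any common state. Use the same nodes, and couple each update optimally. The update probability is a $\frac12$-Lipschitz function of the local field. The expected Hamming distance $D_i$ therefore satisfies

$$D_{i+1}\le(1+d\beta/p)D_i+\|\hat\theta-\theta\|_1/p.$$

Hence $D_{Tp}\le Te^{d\beta T}\|\hat\theta-\theta\|_1$. By Lemma C.1, replacing $\theta$ with $\hat\theta$ adds at most $CTe^{d\beta T}N^{-1/4}$ to the error in (a). This is at most $\varepsilon$ for large $N_0$. ∎

## Appendix E. Proof of Theorem 4.6

It suffices to obtain error $O(\varepsilon)$ for $\varepsilon<1/2$.

**A small net.** Let $\tilde\mu$ be the law of a sample from $\mu$ after each spin is flipped independently with probability $\varepsilon$. It is a marginal of a totally positive law, so it is totally positive. Also $W(\mu,\tilde\mu)\le\varepsilon$ and $\chi(\tilde\mu)\le\chi+1$. Under $\tilde\mu$, each spin has conditional variance at least $2\varepsilon$ given any other spins.

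As in [13], generate $X\sim\tilde\mu$ from independent uniform variables $U_j$. Set $X_j=1$ exactly when $U_j>\tilde\mu(x_j=-1\mid X_{<j})$. This construction is monotone. Given the past, forcing $X_j$ from $-1$ to $1$ therefore changes $X_i$, for $i\ge j$, with probability

$$\frac{\mathrm{Cov}(X_i,X_j\mid X_{<j})}{\mathrm{Var}(X_j\mid X_{<j})}.$$

By FKG and the law of total covariance, the mean of the numerator is at most $\mathrm{Cov}(X_i,X_j)$.

As in [3], expand each $U_j$ into fair bits. Flipping its $l$-th bit changes $X_j$ with probability at most $2^{1-l}$, given the past and independently of the later variables. The *total influence* of $X_i$ is the sum over all bits of the probability that flipping the bit changes $X_i$. By the above, it is at most $\mathrm{Cov}(X_i,M)/\varepsilon$. For all but $\varepsilon p$ indices $i$, this is at most $(\chi+1)/\varepsilon^2$.

Friedgut's theorem [12] states that a Boolean function of total influence at most $I$ agrees, with probability at least $1-\varepsilon$, with a function of $2^{O(I/\varepsilon)}$ bits. The bound is independent of the number of bits. It extends to countably many by fixing the remote bits at typical values.

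Let $k=2^{O((\chi+1)/\varepsilon^3)}$. Let $\mathcal M$ be the set of laws of vectors in which each coordinate is a Boolean function of $k$ out of $kp$ common fair bits. We have shown that some $\nu^*\in\mathcal M$ satisfies $W(\mu,\nu^*)\le3\varepsilon$. Moreover,

$$\log|\mathcal M|\le p\big(k\log(kp)+2^k\big).$$

**Selection.** We use a minimum distance rule [31]. For each pair in $\mathcal M$, choose a function that attains the dual formula for $W$. Let $\mathcal F$ consist of these functions and their negatives, so that $|\mathcal F|\le|\mathcal M|^2$. With $\mu_n$ the empirical law, output the $\hat\nu\in\mathcal M$ that minimizes $\max_{f\in\mathcal F}|\hat\nu(f)-\mu_n(f)|$.

Put $\Delta=\max_{f\in\mathcal F}(\mu_n(f)-\mu(f))$. Then $W(\hat\nu,\nu^*)\le2(3\varepsilon+\Delta)$, and hence $W(\hat\nu,\mu)\le9\varepsilon+2\Delta$.

We bound $\Delta$ by an information argument of the kind in [27]. Let $Z\in\mathcal F$ attain the maximum. The samples are independent, so $\sum_iI(X^{(i)};Z)\le\log|\mathcal F|$. Condition on $Z$, and use Lemmas A.2 and A.3 together with concavity:

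$$\mathbb E\Delta\le\frac1n\sum_i\mathbb E\,W\big(\mathrm{Law}(X^{(i)}\mid Z),\mu\big)\le6\sqrt{t\chi+\frac{2\log|\mathcal M|}{ntp}}.$$

With $t=\varepsilon^2/\chi$ and $n\ge C(\varepsilon,\chi)\log p$, this is $O(\varepsilon)$. ∎

## Appendix F. Proof of Theorem 4.7

We reveal the fields to the estimator. When $P$ is known, the auxiliary data are independent of the novel task and can be ignored.

**A common construction.** Take $k$ independent groups of $\ell$ spins, with $k$ even and $p/2\le k\ell\le p$. Leave any remaining nodes isolated, and call the resulting law $\mu_0$. For a perfect matching $\pi$ of the groups, form $\mu_\pi$ by adding one edge of weight $\beta$ between each matched pair. Then $\mathrm{KL}(\mu_\pi\|\mu_0)\le\beta k$.

Suppose that the averages of matched groups always have covariance at least $c_1>0$. Groups that are not matched to each other are independent. Under any coupling of two laws, the covariance of $\bar x_B$ and $\bar x_{B'}$ differs by at most $4/\ell$ times the expected number of disagreements in $B\cup B'$. Therefore

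$$|\pi\setminus\pi'|\ge k/4\quad\Longrightarrow\quad W(\mu_\pi,\mu_{\pi'})\ge c_1/32.$$

There are at least $(k/e)^{k/2}$ matchings. At most $2^{k/2}k^{k/4}$ of them share more than $k/4$ pairs with a given one. Greedy selection gives $e^{\Omega(k\log k)}$ separated models. Under the uniform prior on these models, $n$ samples carry at most $n\beta k$ nats. By Fano's inequality, the expected error is at least $c_1/128$ when $n\le c\log k$.

**(a)** Take $\ell=1$. The endpoints of an isolated edge of weight $\beta$, with fields in $[-1,1]$, have covariance bounded below by a positive constant. The bound above holds for each $h$, and hence on average over $h$.

**(b)** There is an absolute $\gamma>0$ such that, for all large even $\ell$, some 3-regular graph on $\ell$ nodes has edge expansion at least $\gamma$. Let each group be a copy of this graph, with $\ell=16k$, zero field, and couplings $\beta=4/\gamma$. Take $k$ to be the largest even integer with $16k^2\le p$.

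A configuration with $|\bar x_B|\le1/2$ has at least $\gamma\ell/4$ disagreeing edges. Such configurations have total probability at most $2^\ell e^{-\beta\gamma\ell/2}\le1/2$. Thus $\mu_0(\bar x_B^2)\ge1/8$. It follows that at least $k$ nodes $u\in B$ satisfy $\mu_0(x_u\bar x_B)\ge1/16$.

Assign to each pair of groups one possible edge between such nodes, using no node twice. The support union then has degree at most four. If the edge $uv$ joins matched groups $B$ and $B'$, then

$$\mathrm{Cov}_{\mu_\pi}(\bar x_B,\bar x_{B'})=\tanh(\beta)\,\mu_0(x_u\bar x_B)\,\mu_0(x_v\bar x_{B'})\ge\tanh(\beta)/256.$$

Take $P$ uniform on the separated models, and note that $\log k=\Theta(\log p)$.

**(c)** Let $S$ be a matching with $\lfloor p/2\rfloor$ edges. Let each coupling be $0$ or $\beta$, independently and with equal probability. The couplings remain independent under the posterior. Each likelihood ratio lies in $[e^{-2\beta n},e^{2\beta n}]$, so each value of each coupling has posterior probability at least $e^{-2\beta n}/2$. Exact recovery therefore has probability at most

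$$\big(1-e^{-2\beta n}/2\big)^{\lfloor p/2\rfloor},$$

which tends to zero when $n\le(\log p)/(4\beta)$. ∎
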